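# Prior-free Auctions for Normal Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prior-free revenue maximization when one good is sold in quantities from an arbitrary finite set. Each agent has a private preference over quantity–payment pairs. We require only that it is monotone, that willingness to pay is finite, and that the good is *normal*: a rebate never moves the agent to a cheaper option. This allows arbitrary non-decreasing valuations, private budgets, and convex borrowing costs.

For position environments, which include multi-unit auctions, we give a universally truthful auction that is a constant approximation to the optimal envy-free revenue, with the usual adjustment for the top agent. It earns a $1-1/e-\varepsilon$ fraction of the revenue of every envy-free outcome in which no agent pays more than a $1/\mathrm{poly}(1/\varepsilon)$ share. No universally truthful auction beats $1-1/e$ in all position environments, even when agents share a soft budget. The fraction rises to $1-\varepsilon$ if supply is unlimited or if agents are quasi-linear up to a common public budget. With shares of $1/\mathrm{poly}(1/\varepsilon,\log n)$, where $n$ is the number of agents, these fractions are attained in every symmetric downward-closed environment. Without normality, universally truthful auctions lose a factor of $\Omega(\log n)$.

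## 1 Introduction

A prior-free auction must do well on every profile of preferences. The envy-free benchmark of Hartline and Yan (2011) makes this precise by comparing the auction with a seller who knows the profile but may not make one buyer envy another. Most of the resulting theory concerns agents who are described by one number and have linear utility. Devanur, Ha, and Hartline (2013) identify the step beyond this model as the main open problem of the area, and they take it for linear agents with a common public budget.

Buyers are often much less regular. Their values may be complementary at small quantities and saturate at large ones, and they may have private budgets or borrow at private rates. The benchmark still makes sense for them, and it is at least the revenue of the best feasible non-linear tariff. We ask for which preferences a truthful auction can approximate it, and how closely.

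For a single good, a classical condition suffices. If the good is normal, then in position environments the approximation factor is a constant, independent of the number of agents, the number of quantities, and the dimension of the types. In large markets the best factor is exactly $e/(e-1)$.

The usual tools do not apply. There are no virtual values. Generic random sampling bounds also fail, because tariffs overfit. As two nearby quantities slide along the axis, the set of agents who would pay to upgrade from one to the other can run through every subset of the population.

Our auction reverses the roles that prices and quantities have in an ascending auction. It fixes the prices and raises the *quantities* until prescribed numbers of sampled agents buy. Every menu produced this way, from any sample, is determined by how many agents in the whole population choose each option. We can therefore take union bounds over vectors of head counts, whatever the complexity of the preferences.

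### Summary of Results

Let $\mathrm{EFO}^{(2)}$ be the optimal envy-free revenue after the top agent is replaced by a copy of the second. Let $\mathrm{EFO}_k$ be the optimal envy-free revenue among outcomes in which no agent pays more than a $1/k$ share. Truthfulness always means universal truthfulness.

- For normal preferences in position environments, one auction is a constant approximation to $\mathrm{EFO}^{(2)}$ and earns $(1-1/e-\varepsilon)\mathrm{EFO}_k$ with $k=\mathrm{poly}(1/\varepsilon)$ (Theorem 5.1).
- The same auction earns $(1-\varepsilon)\mathrm{EFO}_k$ if supply is unlimited, or if agents have arbitrary valuations and are quasi-linear up to a common public budget.
- The guarantees against $\mathrm{EFO}_k$ extend to all symmetric downward-closed environments with $k=\mathrm{poly}(1/\varepsilon,\log n)$ (Theorem 5.6).
- The constant $1-1/e$ is optimal over the class of position environments (Theorem 6.1). This loss arises only when income effects and scarcity are both present.
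- Without normality the factor is $\Omega(\log n)$, even with unlimited supply (Theorem 6.2).

The constant for $\mathrm{EFO}^{(2)}$ is large, and we do not claim polynomial running time. We leave open whether a constant approximation to $\mathrm{EFO}^{(2)}$ exists for normal preferences in every symmetric downward-closed environment.

### Related Work

Random sampling auctions originate with Goldberg, Hartline, and Wright (2001). For linear agents, the envy-free framework is developed by Devanur, Hartline, and Yan (2015), with better constants in Chen, Gravin, and Lu (2015). Devanur, Ha, and Hartline (2013) give a 10-approximation for revenue under a common budget, in all symmetric convex downward-closed environments. Their welfare results are continued by Feng and Hartline (2018) and by the preprint *Hyperbolic Budget Clinching* (2026). Borgs et al. (2005) and Abrams (2006) treat private budgets with linear values in multi-unit auctions.

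Balcan et al. (2008) handle general preferences, with a loss that depends on the complexity of the class of offers. The bounds of Balcan, Sandholm, and Vitercik (2017) for non-linear pricing grow with the number of units. Aggarwal and Hartline (2006) compete with monotone pricing for single-minded agents of public size, with a non-constant additive loss. For publicly ordered bidders, Leonardi and Roughgarden (2012) obtained a factor of $O(\log^* n)$ and Bhattacharya et al. (2013) a constant. Single-minded agents are a special case of our model, and for us their sizes are private. Baisa (2020) studies multi-unit auctions for normal goods and shows that incentives and efficiency conflict when types are multi-dimensional.

Several of our ingredients are borrowed.

- The ascending procedure adapts the salary adjustment of Crawford and Knoer (1981), with cutoffs as in Azevedo and Leshno (2016).
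- Lemma 4.1 is akin to the invertibility of demand for substitutes (Berry, Gandhi, and Haile, 2013). Hsu et al. (2016) use compression to show that equilibrium prices generalize.
- Chawla, Rezvan, Teng, and Tzamos (2022) separate price scales and use dynamic programming to price ordered items for a known quasi-linear distribution.
- Discounting prices to absorb rounding errors is standard (see Balcan et al., 2008), as is linear grouping (Fernandez de la Vega and Lueker, 1981).
- The constant $1-1/e$ arises as in Karp, Vazirani, and Vazirani (1990), through an eating process (Bogomolnaia and Moulin, 2001).
- Hiding agent-specific information in a large outcome space, as our lower bounds do, is in the spirit of Dughmi, Han, and Nisan (2014).

### Organization

Section 2 gives the model. Section 3 approximates envy-free outcomes by tiered menus. Section 4 analyzes the ascending procedure. Section 5 defines the auction and proves its guarantees, and Section 6 proves the lower bounds.

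## 2 Preliminaries

**Preferences.** There are $n\ge2$ agents and a finite set $Q\subset[0,\infty)$ of quantities containing $0$. None of our guarantees depends on $|Q|$, so $Q$ may be an arbitrarily fine grid. A *bundle* is a quantity $x\in Q$ with a payment $p\ge0$. Agent $i$ has a complete, transitive preference $\succeq_i$ over bundles. A bundle is *acceptable* if she weakly prefers it to $(0,0)$. We always assume:

- *Monotonicity:* $(x,p)\succeq_i(y,r)$ whenever $x\ge y$ and $p\le r$.
- *Finite willingness to pay:* $v_i=\sup\{p:(\max Q,p)\text{ is acceptable}\}<\infty$.

We write $v$ for the second largest $v_i$. Except in Theorem 6.2, all preferences are normal.

**Definition 2.1.** A preference is *normal* if, whenever $(x,p)$ is acceptable, $(x,p)\succeq(y,r)$, and $0\le s\le r\le p$, we have $(x,p-s)\succeq(y,r-s)$.

For example, take utility $V_i(x)-\kappa_i(p)$, where $V_i$ is non-decreasing, $\kappa_i$ is convex and increasing, and both vanish at $0$. This is normal because $\kappa_i(p-s)-\kappa_i(r-s)\le\kappa_i(p)-\kappa_i(r)$. A hard budget is the case where $\kappa_i$ is infinite beyond some point. Agents are *quasi-linear up to a common budget* $B\in(0,\infty]$ if $B$ is public and every $\kappa_i(p)$ equals $p$ for $p\le B$ and is infinite otherwise.

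An agent shown several offers *chooses* her favorite. Ties go to the higher price, and then follow a fixed order on the options.

**Incentives.** An auction maps reported preferences to bundles. It is *truthful* if, for every realization of its coins and all reports of the others, a true report gives each agent an acceptable bundle that she weakly prefers to the result of any other report.

**Feasibility.** The feasible allocations form a subset of $Q^n$ that is closed under permuting and lowering coordinates. We delete from $Q$ any quantity that no agent can feasibly receive.

A *position environment* has weights $w_1\ge\dots\ge w_n\ge0$, and any $m$ agents may receive at most $w_1+\dots+w_m$ in total. Multi-unit auctions have $w_2=0$, and *unlimited supply* has every $w_i=\max Q$. With $C(a)=\sum_i(w_i-a)^+$, an allocation is feasible if and only if
$$\sum\nolimits_i(x_i-a)^+\le C(a)\quad\text{for all }a\in\{w_1,\dots,w_n\}.\tag{1}$$
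For necessity, apply feasibility to the agents with $x_i>a$. For sufficiency, any $m$ agents receive at most $mw_m+C(w_m)=w_1+\dots+w_m$.

**Envy-free Benchmarks.** An *envy-free outcome* gives acceptable bundles to some set of agents, feasibly, so that no member of the set strictly prefers another member's bundle. Allowing the other agents to be turned away only enlarges the benchmark. The outcomes in our lower bounds are envy free among all agents.

$\mathrm{EFO}_k$ is the supremum of the revenue $P$ over envy-free outcomes with all payments at most $P/k$. $\mathrm{EFO}^{(2)}$ is the supremum over all envy-free outcomes after the agent with the largest $v_i$ is replaced by a copy of the agent with the second largest. Deleting that copy loses at most $v$ and leaves payments of at most $v$. Hence
$$\mathrm{EFO}^{(2)}\le\mathrm{EFO}_k+(k+1)v.\tag{2}$$

Let $\alpha=1$ if supply is unlimited or agents are quasi-linear up to a common budget, and let $\alpha=1-1/e$ otherwise. Fix a sufficiently small $\varepsilon$ with $1/\varepsilon$ an integer, and put $\eta=\varepsilon^2$ and $J=\lceil\log_2n\rceil$. Constants in $O(\cdot)$ are absolute.

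## 3 The Envy-free Benchmark

An envy-free outcome may use $n$ different bundles. We show that it can be replaced by a menu with few options at each price scale. The menu has $J$ *tiers*, from expensive to cheap. Each option is intended for one of $T$ *groups*, to which agents will later be assigned at random.

The *price grid* consists of the integer powers of $1+\eta$, multiplied by $B$ if there is a finite common budget. Prices are *admissible for $h$* if two conditions hold:

- the prices in tier $j$ are grid points in $[\tfrac12h\eta^{j/\varepsilon},\,2h\eta^{j-1}]$;
- every price is at most $\varepsilon$ times every price in an earlier tier.

**Theorem 3.1.** *There are integers $T,L=\mathrm{poly}(1/\varepsilon)$ with the following property. Given an envy-free outcome with revenue $P$ and payments at most $h$, there are at most $L$ options in each tier, each with a price $\rho$, a group in $[T]$, a quantity $y$, and a weight $\nu\ge0$, such that:*

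*(a) The prices are admissible for $h$, and the weights in tier $j$ sum to at most $(P/h)\eta^{-j/\varepsilon}$.*

*(b) $\sum\rho\nu\ge(\alpha-O(\varepsilon))P-O(h/\eta)$.*

*(c) It is feasible to give each option's quantity to $\lfloor\nu\rfloor$ agents, with different agents for different options. In a position environment, also $\sum\nu(y-a)^+\le C(a)$ for all $a\in\{w_1,\dots,w_n\}$.*

*(d) Let $\theta_j^*$ be the largest quantity in the tiers after $j$, or $0$ if there is none. Each option in tier $j$ would be chosen by at least $T\nu$ agents if all agents were shown the tier-$j$ options of its group together with $(\theta_j^*,0)$.*

We first sort the agents of the outcome into tiers and classes.

**Tiers.** Split payments into bands $(h\eta^{b+1},h\eta^b]$ for $b\ge0$. For some residue $b_0\in\{0,\dots,1/\varepsilon-1\}$, the bands with $b\equiv b_0\pmod{1/\varepsilon}$ carry at most $\varepsilon P$. Discard the agents in those bands, and all agents who pay at most $h/n$.

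Tier $j$ consists of the remaining agents in bands $b_0+(j-2)/\varepsilon<b<b_0+(j-1)/\varepsilon$. Its payments lie in $(h\eta^{j/\varepsilon},h\eta^{j-1}]$, so only $j\le J$ occurs. Each payment is at most $\eta$ times every payment in an earlier tier.

**Classes.** Within a tier, a *cell* consists of the agents whose payments round down to the same grid point. Sort a cell of $m$ agents by decreasing quantity and cut it into consecutive runs of $\lceil\varepsilon m\rceil$ agents, the last possibly shorter. Discard the first run. The other runs are *classes*.

Class $\ell$ has size $n_\ell$ and grid point $f_\ell$. Let $(y_\ell,p_\ell)$ be the bundle of a member with the largest quantity. Giving $y_\ell$ to every member of every class $\ell$ is feasible, because each run is then dominated by the original quantities of the preceding run.

A tier has at most $L_0=O(\varepsilon^{-5})$ classes. The grid points of all cells sum to $O(h/\eta)$. Writing $P_j=\sum n_\ell p_\ell$ over the classes of tier $j$, we get
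$$\sum\nolimits_jP_j\ge(1-O(\varepsilon))P-O(h/\eta).\tag{3}$$

Now fix tier $j$. Let $(\theta,r)$ be the bundle $(y_\ell,p_\ell)$ of largest quantity in the later tiers, or $(0,0)$ if there is none. Every agent $i$ in tier $j$ has $(x_i,p_i)\succeq_i(\theta,r)$ and $r\le\eta p_i$.

A *price list* offers some of the tier's quantities $y_\ell$, at grid prices $\rho_\ell\in[(1-2\varepsilon)p_\ell,(1+\eta)p_\ell]$. Let $D_\ell$ count the members of the tier's classes who choose $\ell$ from the list together with $(\theta,0)$.

**Lemma 3.2.** *Some distribution over price lists satisfies*
$$\sum\nolimits_\ell p_\ell\min\{n_\ell,\mathbf E D_\ell\}\ge(\alpha-3\varepsilon)P_j,$$
*where for unlimited supply the minimum is replaced by $\mathbf E D_\ell$.*

*Proof.* Let $\gamma$ be the largest power of $1+\eta$ that is at most $1-\varepsilon$, and set $\rho_\ell=\gamma f_\ell$. Take a member $i$ of class $\ell$ and a class $m$ with $f_m\le(1-\varepsilon)f_\ell$. Then
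$$p_i-p_m\ge f_\ell-f_m-\eta f_m\ge(1-\varepsilon)(f_\ell-f_m)\ge\rho_\ell-\rho_m.$$
Agent $i$ does not envy $(y_m,p_m)$. Monotonicity, and normality with rebate $p_m-\rho_m$, give
$$(y_\ell,\rho_\ell)\succeq_i(x_i,\,p_i-p_m+\rho_m)\succeq_i(y_m,\rho_m).$$
Likewise, rebate $r$ gives $(y_\ell,\rho_\ell)\succeq_i(x_i,p_i-r)\succeq_i(\theta,0)$. So whenever her own class is offered, she chooses a class $m$ with $f_m>(1-\varepsilon)f_\ell$, and hence with $p_m\ge(1-2\varepsilon)p_\ell$. For any set $F$ of offered classes it follows that
$$\sum\nolimits_{m\in F}p_mD_m(F)\ge(1-2\varepsilon)\sum\nolimits_{\ell\in F}p_\ell n_\ell.\tag{4}$$

*Unlimited supply.* Offer all classes and apply (4).

*Limited supply.* Start with $z_\ell=0$ for every class. At each time $\tau\in[0,1]$, let $F(\tau)=\{\ell:z_\ell<n_\ell\}$ and increase each $z_\ell$ at rate $D_\ell(F(\tau))$. By (4), $Z=\sum p_\ell z_\ell$ grows at rate at least $(1-2\varepsilon)(P_j-Z)$. Thus $Z(1)\ge(1-1/e-2\varepsilon)P_j$. Offering $F(\tau)$ for a uniformly random $\tau$ gives $\mathbf ED_\ell=z_\ell(1)\le n_\ell$, as required.

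*Quasi-linear agents with a common budget.* Here we use different prices. Given multipliers $\omega_\ell\in[0,1]$, offer each class at $(1-\varepsilon\omega_\ell)p_\ell$ rounded up to the grid. These prices are at most $B$. Let a member of class $\ell$ have utility $u$ in the envy-free outcome. Then:

- class $m$ gives her at most $u+\varepsilon\omega_mp_m$;
- the bundle $(\theta,0)$ gives her at most $u+\eta p_\ell$;
- her own class gives her at least $u+\varepsilon\omega_\ell p_\ell-2\eta p_\ell$.

Her choice $m$ therefore has $\omega_mp_m\ge\omega_\ell p_\ell-3\varepsilon p_\ell$, where the left side is read as $0$ for $(\theta,0)$. Summing over agents,
$$\sum\nolimits_\ell p_\ell\big(\omega_\ell D_\ell+(1-\omega_\ell)n_\ell\big)\ge(1-3\varepsilon)P_j.$$
There are finitely many price lists. By the minimax theorem, one distribution over them satisfies this inequality in expectation for all $\omega$. Take $\omega_\ell=1$ when $\mathbf ED_\ell<n_\ell$, and $\omega_\ell=0$ otherwise. ∎

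*Proof of Theorem 3.1.* By Carathéodory's theorem, we may assume that the distribution in Lemma 3.2 uses at most $L_0+1$ lists. Let $T=(L_0+1)/\varepsilon$ and $L=TL_0$. Assign a list of probability $\lambda$ to $\lceil(1-\varepsilon)\lambda T\rceil$ groups. This uses at most $T$ groups.

Create an option for each class $\ell$ offered to each group $g$, and let $D_{\ell g}$ be its demand. Since $\sum_gD_{\ell g}/T\ge(1-\varepsilon)\mathbf ED_\ell$, we can choose weights $\nu_{\ell g}\le D_{\ell g}/T$ with
$$\sum\nolimits_g\nu_{\ell g}=(1-\varepsilon)\min\{n_\ell,\mathbf ED_\ell\},$$
again using $\mathbf ED_\ell$ in place of the minimum for unlimited supply.

Prices are within a factor of two of the original payments, and $4\eta\le\varepsilon$. The weights in a tier sum to at most its number of agents. This gives (a). Part (b) follows from (3) and Lemma 3.2. Part (c) follows from $\sum_g\nu_{\ell g}\le n_\ell$ and (1), or from $\sum\nu\le n$ for unlimited supply. Part (d) holds because $\theta_j^*\le\theta$. ∎

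## 4 An ascending-quantity procedure

Fix at most $L$ options, each with a positive price and a set of eligible agents. Fix also a *floor* $\theta\in Q$: every agent may take $(\theta,0)$ instead of an option.

Order the pairs in $Q\times[n]$ lexicographically. Option $\ell$ has a *cutoff* $c_\ell\in\{0,\dots,n|Q|\}$. It offers an eligible agent $i$ the largest $q$ such that $(q,i)$ is among the first $c_\ell$ pairs, and makes no offer if there is no such $q$. Raising a cutoff by one changes at most one agent's offer.

Let $q(c_\ell)$ be the quantity in the $c_\ell$-th pair, with $q(0)=0$. Let $D_\ell(c;A)$ be the number of agents in a set $A$ who choose $\ell$ at the cutoff vector $c$.

Preferences are monotone and tie-breaking ignores quantities, so the options are substitutes:

> **(S)** If the cutoffs in a set $I$ of options weakly fall and all others weakly rise, then an agent whose choice was outside $I$ still chooses outside $I$. The floor counts as outside $I$.

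Call $c$ *tight for $A$* if, for every $c'\le c$ with $c'\ne c$, some agent of $A$ chooses in $I=\{\ell:c'_\ell<c_\ell\}$ at $c$ and outside $I$ at $c'$.

**Lemma 4.1.** *If $c$ is tight for $A$, then it is tight for every $U\supseteq A$. Distinct vectors that are tight for $U$ have distinct demand vectors $D(\cdot\,;U)$.*

*Proof.* The first claim is immediate. For the second, take distinct tight vectors $c$ and $c''$, named so that $I=\{\ell:c_\ell>c''_\ell\}$ is nonempty. Let $c'$ be their coordinatewise minimum. From $c$ to $c'$, nobody enters $I$ by (S), and somebody leaves by tightness. From $c'$ to $c''$, nobody enters $I$ by (S). So the total demand for $I$ is smaller at $c''$ than at $c$. ∎

**Definition 4.2 (Ascending Procedure).** Given a set $A$ and integer quotas $d_\ell$, start from $c=0$. While some option has $D_\ell(c;A)<d_\ell$, raise the cutoff of the first such option by one. The procedure fails if a cutoff would exceed $n|Q|$.

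**Lemma 4.3.** *(a) If $D(c^*;A)\ge d$ for some $c^*$, then the procedure succeeds with output $c\le c^*$. (b) Any output $c$ satisfies $D(c;A)=d$ and is tight for $A$.*

*Proof.* (a) Suppose $c\le c^*$ and $c_\ell=c^*_\ell$. By (S), $D_\ell(c;A)\ge D_\ell(c^*;A)\ge d_\ell$, so $c_\ell$ is not raised. Hence $c\le c^*$ throughout.

(b) A step adds at most one agent to an option that is below quota, and adds nobody to any other option. So $D\le d$ throughout, and $D=d$ at the end.

Take $c'$ and $I$ as in the definition of tightness. Consider the last step that raises an option of $I$. Call that option $\ell$, and let $\hat c$ be the vector just before the step. After this step no option in $I$ gains an agent. So each of them is already at quota, and none later loses an agent.

In particular, some agent $i$ joins $\ell$ in this step and stays to the end. She did not come from another option in $I$, since that option would have been above quota. Thus she chooses outside $I$ at $\hat c$. We have $c'\le\hat c$ on $I$ and $c'=c\ge\hat c$ elsewhere. By (S), she chooses outside $I$ at $c'$. ∎

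Together, these lemmas show that the procedure cannot overfit. We use the standard bounds that a binomial variable $Z$ with mean $\mu$ satisfies
$$\Pr[Z\ge(1+\varepsilon)\mu+3\lambda/\varepsilon]\le e^{-\lambda},\qquad\Pr[Z\le(1-\varepsilon)\mu-\lambda/\varepsilon]\le e^{-\lambda}.\tag{5}$$

**Lemma 4.4.** *Let $S$ contain each agent of $U$ independently with probability $\sigma\le1/2$. Let $b\ge1$ and $\delta\in(0,1)$, and put $Y=Lb/(\sigma\delta)$. With probability at least $1-\delta$, every output $c$ of the procedure on $S$ with quotas $d_\ell\le b$ satisfies*
$$D_\ell(c;U)\ge(1-\varepsilon)\frac{d_\ell}{\sigma}-O\!\left(\frac{L\ln Y}{\varepsilon\sigma}\right)\quad\text{for all }\ell.$$

*Proof.* Every output is tight for $U$, and the family of vectors tight for $U$ does not depend on $S$. By Lemma 4.1, at most $(m+1)^L$ of them have largest demand $m$.

Let $m_0=\lceil(48Y)^2\rceil$. Consider a tight vector with largest demand $m\ge m_0$. Since $b<\sigma m/2$, its most demanded option has at most $b$ sampled agents with probability at most $e^{-\sigma m/8}$. Using $\ln(m+1)\le\sqrt m$, we have
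$$(m+1)^Le^{-\sigma m/8}\le\tfrac\delta2(m+1)^{-2}.$$
So, except with probability $\delta/2$, no such vector is an output.

At most $m_0^L$ tight vectors remain. Apply the first bound in (5) to each of their options with $\lambda=\ln(2Lm_0^L/\delta)=O(L\ln Y)$. Except with probability $\delta/2$, they all satisfy $D_\ell(c;S)\le(1+\varepsilon)\sigma D_\ell(c;U)+3\lambda/\varepsilon$. Rearranging gives the claim. ∎

## 5 Revenue approximation for agents with normal preferences

**Theorem 5.1.** *For every $\varepsilon>0$ there is $k=\mathrm{poly}(1/\varepsilon)$ such that every position environment has a truthful auction with expected revenue at least $(\alpha-\varepsilon)\mathrm{EFO}_k$ on every profile of normal preferences. For a suitable absolute constant $\varepsilon$, this auction is also an $O(1)$-approximation to $\mathrm{EFO}^{(2)}$.*

We prove the bound with $O(\varepsilon)$ in place of $\varepsilon$, which suffices.

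### 5.1 The auction for position environments

The expensive tiers contain few agents, so their statistical error must not depend on the many choices made in cheaper tiers. We give each tier its own sample. We also summarize the supply used by expensive tiers with coarse *caps*, so that few alternatives need to be considered for them.

**Lemma 5.2.** *For $\delta\in(0,1)$ there is a set of $O(\delta^{-2})$ real numbers such that every $y\in Q$ has a $\bar y\ge y$ in the set with*
$$(\bar y-a)^+-(y-a)^+\le\delta\,C(a)\quad\text{for all }a\in\{w_1,\dots,w_n\}.$$

*Proof.* Let $m=\lceil1/\delta\rceil$, and put $w_i=0$ for $i>n$. Divide each of the intervals $[w_{i+1},w_i]$, $i\le m$, into $m$ equal parts, and round $y$ up to a division point.

Suppose $y\in(w_{i+1},w_i]$ with $i\le m$. The left side vanishes for $a\ge w_i$. For $a\le w_{i+1}$ it is at most $(w_i-w_{i+1})/m\le\delta C(a)$. If instead $y\le w_{m+1}$, the left side is at most $(w_{m+1}-a)^+\le C(a)/(m+1)$. ∎

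Let $b_j=k\eta^{-j/\varepsilon}$, and let $Q_j$ be the set of Lemma 5.2 for $\delta=\varepsilon2^{-j}/b_j$.

A *plan* for a revenue target $R$ has $J$ tiers, each a possibly empty list of at most $L$ options. An option in tier $j$ has a price $\rho$, a group, a positive integer *stock* $N$, and a cap $\bar y\in Q_j$. We require that:

- the prices are admissible for $h=2R/k$;
- the total stock of tier $j$ is at most $b_j$;
- $\sum\rho N\ge R$;
- $\sum N(\bar y-a)^+\le C(a)$ for all $a\in\{w_1,\dots,w_n\}$.

**Sampling.** Each agent independently receives a uniformly random group in $[T]$, and is eligible only for options of that group. Independently of this and of the other agents, she joins sample $S_j$ with probability $s_j=\varepsilon2^{-j}$, for $j=1,\dots,J$. With the remaining probability $s_0\ge1-\varepsilon$ she joins the market $M$. To *run* tier $j$ is to run the ascending procedure on $S_j$ with quotas $d=\lceil s_jN\rceil+1$.

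**Calibration.** Fix $R$. A *prefix* of length $j$ consists of the first $j$ tiers of some plan. We define its floor $\theta(\pi)$ by backward recursion, starting from $\theta(\pi)=0$ for prefixes of length $J$.

For a shorter prefix $\pi$, consider each prefix $\pi'$ that extends it by one tier and has a finite floor. Run the last tier of $\pi'$ with floor $\theta(\pi')$. If the run succeeds and every $q(c_\ell)$ is at most its cap, give $\pi'$ the *height* $\max\{\theta(\pi'),\max_\ell q(c_\ell)\}$. Let $\theta(\pi)$ be the least such height, or $\infty$ if there is none, and record an extension that attains it, breaking ties by a fixed order.

The target *clears* if the empty prefix has a finite floor. The recorded extensions then give a plan with cutoffs, in which each tier's floor bounds all quantities in later tiers. The floor of a prefix of length $j$ depends only on the groups and on the samples $S_{j+1},\dots,S_J$.

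A run can succeed only if all its prices are at most $v$, because each quota is at least two and chosen offers are acceptable. Success also forces $N\le n/s_j$. So the targets that clear are bounded above.

**Rounded Vickrey.** Let $H_i$ be the largest integer power of two that agent $i$ accepts for $\max Q$, or $0$ if there is none. Offer her $\max Q$ at the price
$$\max\Big\{\max_{j<i}2H_j,\ \max_{j>i}H_j\Big\},$$
provided that it is positive. Her price does not depend on her report, and at most one agent accepts. If $v>0$, the first agent with the largest $H_i$ accepts and pays at least $v/2$.

**Definition 5.3 (Tiered Sampling Auction).** With probability $\varepsilon$, run rounded Vickrey. Otherwise:

1. Draw the groups and samples. Sampled agents receive $(0,0)$.
2. Take the largest integer power $R$ of $1+\varepsilon$ that clears, with its recorded plan and cutoffs. If none clears, sell nothing.
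3. Visit the market agents in index order. Each chooses among $(0,0)$ and her offers from all options that have stock left.

No agent's report affects the bundles available to her, so the auction is truthful. It is feasible by (1) and the condition on caps.

**Lemma 5.4.** *Let $k$ be a sufficiently large polynomial in $1/\varepsilon$. If an envy-free outcome has revenue $P>0$ and payments at most $P/k$, then some power $R^*$ of $1+\varepsilon$ with $R^*\ge(\alpha-O(\varepsilon))P\ge P/2$ clears with probability at least $1-\varepsilon$.*

*Proof.* Take any $h\in[P/k,2P/k]$ and the options of Theorem 3.1. Put $\lambda_j=\ln(L2^j/\varepsilon)$. Give an option in tier $j$ the stock
$$N=\big\lfloor(1-\varepsilon)\nu-(\lambda_j/\varepsilon+2)/s_j\big\rfloor,$$
deleting it if $N<1$. Let its cap be its quantity rounded up as in Lemma 5.2.

Prices in tier $j$ are at most $2h\eta^{j-1}$, so
$$\sum\rho N\ge(1-\varepsilon)\sum\rho\nu-h\cdot\mathrm{poly}(1/\varepsilon)\ge(\alpha-C_1\varepsilon)P$$
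for an absolute constant $C_1$. Let $R^*$ be the largest power of $1+\varepsilon$ that is at most the right side. Then $P/2\le R^*\le P$, so we may take $h=2R^*/k$. The stock bounds follow from Theorem 3.1(a). By Theorem 3.1(c),
$$\sum N(\bar y-a)^+\le(1-\varepsilon)C(a)+\sum\nolimits_j\varepsilon2^{-j}C(a)\le C(a).$$
We thus have a plan for $R^*$. Let $\pi_j$ be its prefix of length $j$.

For an option in tier $j$, each of the agents in Theorem 3.1(d) lands in both $S_j$ and the option's group with probability $s_j/T$. By (5) and a union bound, with probability at least $1-\varepsilon$, every option has at least $s_jN+2\ge d$ such agents. Deleting options and lowering the floor do not drive these agents away.

On this event, we show by backward induction that $\theta(\pi_j)\le\theta_j^*$. The case $j=J$ is trivial. If the bound holds for $j$, then the cutoffs that offer each quantity $y$ of tier $j$ to all eligible agents meet the quotas. By Lemma 4.3(a), the run succeeds with quantities at most these. Hence $\pi_j$ has height at most $\theta^*_{j-1}$, which completes the induction. The case $j=0$ shows that $R^*$ clears. ∎

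**Lemma 5.5.** *Let $k$ be a sufficiently large polynomial in $1/\varepsilon$, and suppose $v>0$. With probability at least $1-\varepsilon$, every power $R\ge\varepsilon v/4$ of $1+\varepsilon$ that clears would yield revenue at least $(1-6\varepsilon)R$ in Step 3.*

*Proof.* We first count the runs that matter for tier $j$. A nonempty tier $j$ can succeed only if $\frac12h\eta^{j/\varepsilon}\le v$, that is, $R\le b_jv$. This leaves $O(\varepsilon^{-1}\ln b_j)$ targets. For each target, an option in the first $j$ tiers has $b_j^{O(1)}$ possible descriptions. So the number of relevant pairs of a target and a prefix of length $j$ is at most
$$K_j=b_j^{O(Lj)}.$$
This bound does not depend on $n$.

Condition on the groups and on all samples other than $S_j$. This fixes $U=S_j\cup M$ and the floors of all these prefixes. Each agent of $U$ lies in $S_j$ independently with probability $\sigma=s_j/(s_j+s_0)$, which is between $s_j$ and $s_j/s_0$.

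Apply Lemma 4.4 to each pair, with $b=b_j+2$ and $\delta=\varepsilon2^{-j}/K_j$. Except with probability $\varepsilon2^{-j}$, every successful run of tier $j$ satisfies
$$D_\ell(c;M)=D_\ell(c;U)-d_\ell\ge(1-3\varepsilon)N_\ell-\Delta_j,\qquad\Delta_j\le\mathrm{poly}(1/\varepsilon)\,2^jj^2\ln k.$$
With probability at least $1-\varepsilon$, this holds for all $j$. Write $D_\ell$ for the market demand for option $\ell$, computed within its own tier and with its own floor. The recorded plan of any clearing target $R\ge\varepsilon v/4$ then has
$$\sum\nolimits_\ell\rho_\ell\min\{N_\ell,D_\ell\}\ge(1-3\varepsilon)R-\frac{4RL}{k}\sum\nolimits_j\eta^{j-1}\Delta_j\ge(1-4\varepsilon)R.\tag{6}$$
The last step holds once $k/\ln k\ge\mathrm{poly}(1/\varepsilon)$.

It remains to compare (6) with the actual sale. Suppose option $\ell$ does not sell out, and consider an agent counted by $D_\ell$. She ranks $\ell$ above the rest of its tier and above the tier's floor. The floor is at least as good as $(0,0)$ and as every offer in later tiers, and ties go to the higher price. So she buys either $\ell$ or an option in an earlier tier.

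Hence $\min\{N_\ell,D_\ell\}$ is at most the sales of $\ell$ plus the number of agents counted by $D_\ell$ who buy in an earlier tier. An agent who pays $\rho$ is counted at most once in each later tier, at prices summing to at most $\rho(\varepsilon+\varepsilon^2+\cdots)\le2\varepsilon\rho$. So the left side of (6) is at most $1+2\varepsilon$ times the revenue. ∎

*Proof of Theorem 5.1.* Take an envy-free outcome with revenue $P>0$ and payments at most $P/k$. At least two agents pay, so $v>0$.

Rounded Vickrey contributes at least $\varepsilon v/2$ to the expected revenue, which suffices if $P\le\varepsilon v/2$. Otherwise $R^*\ge\varepsilon v/4$. With probability at least $1-3\varepsilon$, the auction samples and the events of Lemmas 5.4 and 5.5 both occur. It then selects a target $R\ge R^*$ and earns at least $(1-6\varepsilon)R^*\ge(\alpha-O(\varepsilon))P$.

For a fixed small $\varepsilon$, the expected revenue is at least $\max\{\mathrm{EFO}_k/2,\ \varepsilon v/2\}$. By (2), the auction is a $\big(2+2(k+1)/\varepsilon\big)$-approximation to $\mathrm{EFO}^{(2)}$. ∎

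### 5.2 Symmetric downward-closed environments

**Theorem 5.6.** *For every $\varepsilon>0$ there is $k=\mathrm{poly}(1/\varepsilon,\log n)$ such that every symmetric downward-closed environment has a truthful auction with expected revenue at least $(\alpha-\varepsilon)\mathrm{EFO}_k$ on every profile of normal preferences.*

*Proof.* Remove the caps, and the condition on them, from the definition of a plan. Replace calibration by exhaustive search. For every plan, run tiers $J,\dots,1$ in turn, each with floor equal to the largest $q(c_\ell)$ in the later tiers, or $0$ if there is none. Accept the plan if all runs succeed and it is feasible to give $q(c_\ell)$ to $N_\ell$ agents for every $\ell$ simultaneously. A target clears if some plan is accepted, and the first such plan is recorded.

Truthfulness and feasibility are as before. The induction in Lemma 5.4 again produces quantities at most those of Theorem 3.1, so that plan is accepted by Theorem 3.1(c) and downward closure.

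In Lemma 5.5, the floor of tier $j$ is still independent of how $S_j\cup M$ is split. It now depends on the whole plan, so we take $K_j=b_J^{O(LJ)}$. This gives $\Delta_j\le\mathrm{poly}(1/\varepsilon)2^jJ^2\ln k$, and (6) holds once $k/\ln k\ge\mathrm{poly}(1/\varepsilon)J^2$. The rest of the proof is unchanged. ∎

## 6 Lower bounds

In both constructions each agent has a random secret, and quantities are indexed by vectors of secrets. The benchmark uses the true vector. A truthful auction must fix the bundles available to an agent without knowing her coordinate.

**Theorem 6.1.** *For every $\delta>0$ and infinitely many $n$, there is a position environment in which every truthful auction earns less than $(1-1/e+\delta)\mathrm{EFO}_{n/4}$ on some profile. The agents have utilities $V_i(x)-\kappa(p)$, with a common, public, convex $\kappa$ that has two linear pieces.*

*Proof.* Fix a large integer $m$ and let $n$ be a multiple of $m$. Number the pairs $(\ell,z)\in[m]\times[m]^n$ lexicographically as $a=1,\dots,A$, and call $\ell$ the *band* of $a$. The quantities are $q_a=1-(2n)^{-a}$, together with $q_0=0$. For each band there are $n/m$ positions whose weight is the band's largest quantity.

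At most $K=n(m-\ell+1)/m$ agents can receive quantities in bands $\ell$ or higher. Indeed, let $\ell\ge2$ and let $a$ be the first index in band $\ell$. Any $K+1$ such agents would receive at least $(K+1)q_a>K+q_{a-1}$, which exceeds the total weight of the top $K+1$ positions.

Agent $i$ has a level $t$ and a secret $\zeta$, independent and uniform in $[m]$. For $a=(\ell,z)$, her value is
$$V_i(q_a)=\begin{cases}0&\ell<t,\\(m+1)^a&\ell\ge t,\ z_i=\zeta,\\(1+\ell-t)(m+1)^a&\ell\ge t,\ z_i\ne\zeta.\end{cases}$$
This is non-decreasing in $a$. Let $\kappa(p)=\max\{p,\ 1+(m+1)^{A+2}(p-1)\}$, a soft budget of $1$. Every acceptable payment is at most $1+1/m$.

*The benchmark.* Let $z^*$ be the vector of true secrets. Serve up to $n/m$ agents of each level $t$ with the quantity indexed by $a=(t,z^*)$, at the price $p\ge1$ for which $\kappa(p)=(m+1)^a$. This is feasible. Every agent has utility zero for her own bundle and at most zero for every other, so nobody is envious. With high probability $(1-o(1))n$ agents are served. Hence $\mathbf E[\mathrm{EFO}_{n/4}]\ge(1-o(1))n$.

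*The auction.* Fix its coins, an agent $i$, and the others' types. Let $t^*$ be the highest level at which some secret leads $i$ to a positive payment, or $0$ if there is none. Put $W=t^*/m$. She pays with probability at most $W$.

If $t^*>0$, let $(q_a,p)$ be a bundle with positive payment obtained at level $t^*$, where $a=(\ell,z)$. Acceptability gives $\ell\ge t^*$ and $\kappa(p)\le(1+\ell-t^*)(m+1)^a$. Any type with $t<t^*$ and $\zeta\ne z_i$ gets utility at least $(m+1)^a$ from this bundle, which exceeds her value for every smaller quantity. By truthfulness she receives a quantity in band $t^*$ or higher. These types have probability at least $W-2/m$.

Now average over the coins, the others' types, and a uniformly random $i$. The supply bound gives
$$G(u):=\mathbf E\big[W\,\mathbf 1\{W\ge u\}\big]\le1-u+3/m\qquad\text{for }0<u\le1.$$
For every $x\in[0,1]$ we have $x\le\frac1e+\frac1e\int_{1/e}^1x\,\mathbf 1\{x\ge u\}\,u^{-2}\,du$. Therefore
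$$\mathbf EW\le\frac1e+\frac1e\int_{1/e}^1\frac{G(u)}{u^2}\,du\le\Big(1+\frac3m\Big)\Big(1-\frac1e\Big).$$
The expected revenue is at most $n(1+1/m)(1+3/m)(1-1/e)$. Taking $m$ and then $n$ large proves the theorem. ∎

**Theorem 6.2.** *Suppose preferences are monotone with finite willingness to pay, but need not be normal. For every large $n$ there is a set $Q$ such that, with unlimited supply, every truthful auction has approximation factor $\Omega(\log n)$ with respect to $\mathrm{EFO}_{\sqrt n}$.*

*Proof.* Let $m=\lfloor\frac12\log_2n\rfloor$. Number the pairs $(\ell,z)\in[m]\times[n]^n$ lexicographically from $1$, and let the positive quantities be these numbers. Give $a=(\ell,z)$ a reference price $r_a\in[2^\ell,2^{\ell+1})$, strictly increasing in $a$. A bundle $(x,p)$ *covers* $a$ if $x\ge a$ and $p\le r_a$.

Agent $i$ has a level $t\in[m]$ with $\Pr[t\ge\ell]=2^{1-\ell}$, and an independent uniform secret $\zeta\in[n]$. Her *goals* are the pairs $(\ell,z)$ with $\ell=t$, and those with $\ell<t$ and $z_i\ne\zeta$. Her utility for a bundle is the largest value of $m+1-\ell$ among the goals it covers, or $-p$ if it covers none. This preference is monotone.

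*The benchmark.* Give each agent of level $t$ the bundle $(a,r_a)$ with $a=(t,z^*)$, where $z^*$ is the vector of true secrets. This bundle covers only $a$, which is a goal only for agents of level $t$. So the outcome is envy free. Its revenue is at least $2n$ always and at least $nm$ in expectation, and each payment is at most $2\sqrt n$. Hence $\mathbf E[\mathrm{EFO}_{\sqrt n}]\ge nm$.

*The auction.* Fix its coins, an agent $i$, and the others' types. Among the pairs covered by a bundle that some type of $i$ receives, take $(\ell,z)$ with $\ell$ smallest. If there is none, she never pays. Otherwise:

- Types of level below $\ell$ pay nothing.
- Types of level $\ell$ pay less than $2^{\ell+1}$.
- Higher types with $\zeta\ne z_i$ can obtain utility $m+1-\ell$, so they also pay less than $2^{\ell+1}$.
- The remaining types have probability at most $1/n$ and pay at most $2\sqrt n$.

Her expected payment is at most $2^{1-\ell}2^{\ell+1}+2/\sqrt n\le5$. The expected revenue is thus at most $5n$, and the approximation factor is at least $m/5$. ∎
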